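\documentclass{amsart}
\usepackage{amsmath,amssymb}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title[Three order statistics characterize the extremes]{Three order statistics are necessary and sufficient to characterize the univariate extremes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Extreme value theory, order statistics, domain of attraction, empirical characterization, Pickands estimator, Deny's theorem}

\begin{abstract}
Consider independent observations with a common distribution function $F$. Lo gave nine statistics whose convergence characterizes the extremal domain of attraction $\Gamma$, and asked for the minimum number. We show that one ratio of spacings, formed from three order statistics, characterizes $\Gamma$ and each of its subdomains. We also find the exact conditions under which three asymptotically proportional intermediate ranks have this property. Three is optimal: no finite or countable family of statistics depending on two order statistics characterizes $\Gamma$, in probability or almost surely, whatever the ranks. More precisely, the least number of order statistics is two for a union of Fr\'echet domains and three for every other union of domains of attraction.
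\end{abstract}

\maketitle

\section{Introduction and the main question}

Consider independent random variables $X_1,X_2,\dots$ with an arbitrary common distribution function ($df$) $F$ on $\R$, and write $X_{1,n}\le\dots\le X_{n,n}$ for the order statistics of the first $n$. The domain of attraction $D(G_\gamma)$, $\gamma\in\R$, consists of those $F$ for which there are $\alpha_n>0$ and $\beta_n$ with
\[
F^n(\alpha_nx+\beta_n)\to G_\gamma(x)=\exp\bigl(-(1+\gamma x)^{-1/\gamma}\bigr),\qquad 1+\gamma x>0,
\]
where $G_0(x)=\exp(-e^{-x})$. The cases $\gamma>0$, $\gamma=0$ and $\gamma<0$ are those of Fr\'echet, Gumbel and Weibull. For a nonempty set $I\subset\R$ we put
\[
\Gamma_I=\bigcup_{\gamma\in I}D(G_\gamma),\qquad \Gamma=\Gamma_\R .
\]
Our general references are de Haan \cite{dh} and de Haan and Ferreira \cite{dhf}.

Many statistics converge to a function of $\gamma$ when $F\in D(G_\gamma)$, for instance those of Hill \cite{hill}, Pickands \cite{pick}, and Dekkers, Einmahl and de Haan \cite{deh}. We are concerned with the opposite implication, studied by Mason \cite{mason} and Lo \cite{lo}, and with how little of the sample it requires.

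Section \ref{s2} recalls their results and poses the problem. Section \ref{s3} gives the solution, which is proved in Section \ref{s4} and commented on in Section \ref{s5}. The technical tools are collected in Section \ref{s6}.

\section{The characterization problem and its background}\label{s2}

The first result of this kind concerns the Fr\'echet case.

\begin{theorem}[Mason \cite{mason}]
Let $F(1)=0$ and $\gamma>0$. Then $F\in D(G_\gamma)$ if and only if Hill's statistic $k^{-1}\sum_{i=1}^k\log(X_{n-i+1,n}/X_{n-k,n})$, with $k=[n^\alpha]$, converges almost surely to $\gamma$ for some $0<\alpha<1$.
\end{theorem}

A converse under convergence in probability is given in \cite[Theorem 3.2.4]{dhf}. To treat all of $\Gamma$, Lo \cite{lo} introduced the notion of an Empirical Characterizing Statistics Family for the Extremes (ECSFEXT). We allow values in any separable metric space $M$. This covers Lo's case $M=\R^m$ as well as countable families.

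\begin{definition}\label{d1}
A sequence $S_n$ of $M$-valued statistics is an ECSFEXT for a class $\mathcal C$ of $df$'s, in probability (resp.\ almost surely), if there is a set $\mathcal S\subset M$ such that, for every $df$ $F$,
\[
F\in\mathcal C\iff S_n\text{ converges in probability (resp.\ a.s.) to some point of }\mathcal S .
\]
\end{definition}

The main result of \cite{lo} (Theorems 2 and 3 there) is a family of nine statistics for $\Gamma$. It assumes $F(1)=0$ and uses the $[n^\alpha]+1$ largest observations, $1/2<\alpha<1$. One of its members involves the upper endpoint of $F$. The limit laws of the family are studied in \cite{lo2}. Lo asks for the minimum number of statistics and conjectures that two suffice.

We shall see that one is enough. That count alone says little, because one real number can encode the whole of $F$ (see the Appendix). So we also count the observations that enter the statistic.

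\begin{definition}\label{d2}
The sequence $S_n$ is based on $d$ order statistics if
\[
S_n=f_n\bigl(X_{n-k_1(n)+1,n},\dots,X_{n-k_d(n)+1,n}\bigr)
\]
for Borel maps $f_n:\R^d\to M$ and nonrandom ranks $k_j(n)\in\{1,\dots,n\}$, none of which depend on $F$.
\end{definition}

No continuity or invariance is asked of $f_n$. The ranks may be extreme, intermediate or central, and may vary arbitrarily with $n$. Our problem is the following.

\medskip
\noindent$(\mathcal P)$ For each $I$, find the least $d$ such that some ECSFEXT for $\Gamma_I$ is based on $d$ order statistics.

\section{An optimal solution}\label{s3}

\begin{theorem}\label{main}
Let $I\subset\R$ be nonempty. Both in probability and almost surely, the least number of order statistics on which an ECSFEXT for $\Gamma_I$ can be based is
\[
2\quad\text{if }I\subset(0,\infty),\qquad\qquad 3\quad\text{otherwise.}
\]
The minimum is attained by a single real statistic whose limit determines $\gamma$.
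\end{theorem}

This follows from three more precise results. For the first, take integers $1\le\ell_n<k_n<m_n\le n$, defined for large $n$, such that
\begin{equation}\label{ranks}
k_n\to\infty,\quad k_n/n\to0,\quad m_n/k_n\to e^a,\quad k_n/\ell_n\to e^b,\qquad 0<a,b<\infty .
\end{equation}
Define the location and scale invariant statistic
\[
R_n=\frac{X_{n-\ell_n+1,n}-X_{n-k_n+1,n}}{X_{n-k_n+1,n}-X_{n-m_n+1,n}},
\]
with $R_n=0$ when the denominator vanishes. Put
\[
t_n=\log(n/k_n),\qquad r(\gamma)=\int_0^be^{\gamma u}\,du\Big/\int_{-a}^0e^{\gamma u}\,du .
\]
The function $r$ is an increasing bijection of $\R$ onto $(0,\infty)$. Consider the conditions
\begin{itemize}
\item[(H1)] $a/b$ is irrational;
\item[(H2)] $\inf_n|t-t_n|\to0$ as $t\to\infty$.
\end{itemize}
Condition (H2) holds whenever $k_{n+1}/k_n\to1$.

\begin{theorem}\label{ratio}
Assume \eqref{ranks} and let $\gamma\in\R$.
\begin{itemize}
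\item[(i)] If $F\in D(G_\gamma)$, then $R_n\to r(\gamma)$ in probability. The convergence is almost sure if $k_n/\log\log n\to\infty$.
\item[(ii)] If (H1) and (H2) hold and $R_n\to r(\gamma)$ in probability, then $F\in D(G_\gamma)$.
\item[(iii)] If (H1) or (H2) fails, then the conclusion of (i) holds for some continuous $F\notin\Gamma$.
\end{itemize}
\end{theorem}

\begin{remark}
The ratio $R_n$ underlies the estimator of Pickands \cite{pick} and its generalizations by Fraga Alves \cite{fa} and Yun \cite{yun}. Part (i) is their known consistency (see also \cite{ddh}); the contribution here is (ii) and (iii). With $j=[\sqrt n]$, Pickands' ranks $(j,2j,4j)$ characterize no domain. The ranks $(j,2j,3j)$ characterize all of them: $F\in\Gamma$ if and only if
\begin{equation}\label{ex}
\frac{X_{n-j+1,n}-X_{n-2j+1,n}}{X_{n-2j+1,n}-X_{n-3j+1,n}}
\end{equation}
converges, in probability or almost surely, to a constant in $(0,\infty)$.
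\end{remark}

In the Fr\'echet case one order statistic can be saved. For $n\ge9$ let $j=[\sqrt n]$, let $\lambda_n=2$ for even $n$ and $\lambda_n=3$ for odd $n$, and put
\[
H_n=\frac1{\log\lambda_n}\log\frac{X_{n-j+1,n}}{X_{n-\lambda_nj+1,n}},
\]
with $H_n=0$ if $X_{n-\lambda_nj+1,n}\le0$.

\begin{theorem}\label{frechet}
Let $\gamma>0$. Then $F\in D(G_\gamma)$ if and only if $H_n\to\gamma$ in probability, if and only if $H_n\to\gamma$ almost surely.
\end{theorem}

This is an empirical form of a classical fact: two multipliers with incommensurable logarithms suffice to test a monotone function for regular variation (see \cite{dh} and \cite[Section 1.10]{bgt}). The harder half of Theorem \ref{main} is the following lower bound.

\begin{theorem}\label{lower}
Fix $\gamma\in\R$. Let $d=2$ if $\gamma\le0$ and $d=1$ if $\gamma>0$, and let $S_n$ be based on $d$ order statistics. Suppose that $S_n$ converges in probability (resp.\ a.s.) to a point $c(F)\in M$ for every continuous $F\in D(G_\gamma)$ with $F(1)=0$.

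Then there are continuous $df$'s $F_*\in D(G_\gamma)$ and $\widetilde F\notin\Gamma$, both vanishing at $1$, such that under $\widetilde F$ we have $S_n\to c(F_*)$ in probability (resp.\ a.s.).
\end{theorem}

\begin{remark}
The limit $c(F)$ may depend on $F$ in any way, for example through the upper endpoint as in \cite{lo}. The theorem also shows that assuming $F$ continuous with $F(1)=0$ does not lower the numbers in Theorem \ref{main}.
\end{remark}

\section{Proofs of the theorems}\label{s4}

Let $E_1,E_2,\dots$ be independent standard exponential variables, and let $Z_{k,n}$ be the $k$th largest of $E_1,\dots,E_n$. With $q(t)=F^{-1}(1-e^{-t})$ we may assume that $X_i=q(E_i)$, so that
\[
X_{n-k+1,n}=q(Z_{k,n}).
\]
Conversely, every continuous strictly increasing $q$ on $[0,\infty)$ arises in this way from a continuous $df$, denoted by $F_q$. We write
\[
q^{[t]}(u)=\frac{q(t+u)-q(t)}{q(t+1)-q(t)},\qquad
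h(u)=h_\gamma(u)=\int_0^ue^{\gamma v}\,dv\Big/\int_0^1e^{\gamma v}\,dv .
\]
Note that $h(t+u)-h(t)=e^{\gamma t}h(u)$, so that $h^{[t]}=h$ for all $t$. The Facts and Lemmas quoted below are in Section \ref{s6}. By Fact 1, $F\in D(G_\gamma)$ means that $q^{[t]}\to h$ as $t\to\infty$.

\subsection{Proof of Theorem \ref{ratio}}

Write $r=r(\gamma)=-h(b)/h(-a)$. By Fact 2,
\begin{equation}\label{loc}
(Z_{m_n,n}-t_n,\ Z_{k_n,n}-t_n,\ Z_{\ell_n,n}-t_n)\to(-a,0,b)
\end{equation}
in probability, and almost surely if $k_n/\log\log n\to\infty$. Part (i) follows from \eqref{loc} and the locally uniform convergence $q^{[t_n]}\to h$.

Under the hypotheses of (ii), we prove Statements (S1)--(S3).

\step{(S1)} \emph{There are functions $x(t),y(t),z(t)$ such that, as $t\to\infty$,}
\[
x(t)-t\to-a,\qquad y(t)-t\to0,\qquad z(t)-t\to b,
\]
\emph{and, with an eventually positive denominator,}
\begin{equation}\label{det}
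\frac{q(z(t))-q(y(t))}{q(y(t))-q(x(t))}\to r .
\end{equation}

\step{Proof of (S1).} There are $\eps_n\to0$ such that, for large $n$, the following event has positive probability: $|R_n-r|\le\eps_n<r$, and each coordinate in \eqref{loc} is within $\eps_n$ of its limit. Pick one outcome in each of these events. By (H2) we can choose $n(t)$ with $t_{n(t)}-t\to0$, and then $n(t)\to\infty$. Take for $x(t),y(t),z(t)$ the values of $Z_{m_n,n},Z_{k_n,n},Z_{\ell_n,n}$ at the outcome picked for $n=n(t)$.

\step{(S2)} \emph{Let $\xi(t)=q(z(t))-q(x(t))$ and $g_t(u)=(q(t+u)-q(t))/\xi(t)$. For each $u\in\R$, $g_t(u)$ remains bounded as $t\to\infty$.}

\step{Proof of (S2).} Since $0<r<\infty$, there is $\kappa>0$ such that the numerator and the denominator in \eqref{det} are both at least $\kappa\xi(t)$ for large $t$. Let $\eta=\min(a,b)/2$. For large $t$,
\[
[y(t),z(t)]\subset[x(t+\eta),z(t+\eta)],\qquad [x(t),y(t)]\subset[x(t-\eta),z(t-\eta)].
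\]
Hence $\xi(t\pm\eta)\ge\kappa\xi(t)$. It follows that $\xi(t+i\eta)\le\kappa^{-|i|}\xi(t)$ for each fixed integer $i$ and large $t$. Moreover, $[x(t+i\eta),z(t+i\eta)]$ eventually contains $[t+i\eta,t+(i+1)\eta]$. Adding finitely many increments of $q$ gives (S2).

\step{(S3)} \emph{We have $q^{[t]}\to h$, so that (ii) holds.}

\step{Proof of (S3).} By Helly's theorem, any sequence of values $t\to\infty$ has a subsequence along which $g_t$ converges pointwise to a finite nondecreasing function $g$. We have $g(0)=0$ and $g(b+1)-g(-a-1)\ge1$. If $u-a$, $u$ and $u+b$ are continuity points of $g$, then \eqref{det} at $t+u$ and the monotonicity of $g_t$ give
\begin{equation}\label{fe}
g(u+b)-g(u)=r\,\bigl(g(u)-g(u-a)\bigr).
\end{equation}
So the Stieltjes measure $dg$ satisfies the equation in Fact 3 with $p=1/(1+r)$. The real roots of
\begin{equation}\label{char}
e^{\lambda b}+re^{-\lambda a}=1+r
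\end{equation}
are $0$ and $\gamma$, since for $\lambda\neq0$ this equation reads $r(\lambda)=r$. By (H1) and Fact 3, $g(u)=c_0u+c_1h(u)$ for some constants $c_0,c_1$.

If $\gamma\ne0$, then \eqref{fe} gives $c_0(b-ra)=0$, and so $c_0=0$ because $r\ne r(0)=b/a$. If $\gamma=0$, then $h(u)=u$. In both cases $g$ is a positive multiple of $h$. Thus $q^{[t]}=g_t/g_t(1)\to h$ along the subsequence, which proves (S3).

\medskip
We turn to (iii). Put now $p=e^{\gamma b}/(1+r)$. By \eqref{char}, $1-p=re^{-\gamma a}/(1+r)$.

\step{(S4)} \emph{If (H1) or (H2) fails, there are $\delta>0$, points $c_j\to\infty$ and a $C^1$ function $v$, with $v$ and $v'$ bounded, such that for all $j$ and $n$,}
\[
v(c_j)=1,\qquad v(c_j\pm\delta)=0,\qquad v(t_n)=p\,v(t_n+b)+(1-p)\,v(t_n-a).
\]

\step{Proof of (S4).} If $a$ and $b$ are integer multiples of some $P>0$, take $v(t)=\cos(2\pi t/P)$, $c_j=jP$ and $\delta=P/4$.

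If (H2) fails, there are disjoint intervals $[c_j-2\delta,c_j+2\delta]$, with $c_j\to\infty$, which contain no $t_n$. Put
\[
A=\bigcup_j[c_j-3\delta/2,\,c_j+3\delta/2],\qquad A_1=\bigcup_j[c_j-\delta/2,\,c_j+\delta/2].
\]
Start a random walk at $t$, with steps $b$ and $-a$ of probabilities $p$ and $1-p$. Let $w(t)$ be the probability that it visits $A$ and that its first visit, time $0$ included, is in $A_1$. The function $w$ is Borel, equals $1$ on $A_1$ and vanishes on $A\setminus A_1$. For $t\notin A$ it satisfies $w(t)=pw(t+b)+(1-p)w(t-a)$. Take for $v$ the convolution of $w$ with a smooth probability density supported in $[-\delta/4,\delta/4]$. This proves (S4).

\medskip
Now let $q=h+\eps h'v$. Then $q'=h'(1+\eps\gamma v+\eps v')$, and we fix $\eps>0$ so small that $h'/2\le q'\le2h'$. By (S4) and the choice of $p$,
\[
q(t_n+b)-q(t_n)=r\,\bigl(q(t_n)-q(t_n-a)\bigr).
\]
Both increments are of exact order $h'(t_n)$, and moving their endpoints by $o(1)$ changes them by $o(h'(t_n))$. So \eqref{loc} yields the conclusion of (i) for $F_q$. If $F_q$ were in $\Gamma$, its index would therefore be $\gamma$. But for all $j$,
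\[
\frac{q(c_j)-q(c_j-\delta)}{q(c_j+\delta)-q(c_j-\delta)}=\frac{\eps h'(0)-h(-\delta)}{h(\delta)-h(-\delta)},
\]
whereas Fact 1 requires the limit $-h(-\delta)/(h(\delta)-h(-\delta))$. Hence $F_q\notin\Gamma$. \qed

\subsection{Proof of Theorem \ref{frechet}}

If $F\in D(G_\gamma)$, Facts 1 and 2 give $H_n\to\gamma$ almost surely. Conversely, suppose that $H_n\to\gamma>0$ in probability. Then $q$ is eventually positive, and we put $f=\log q$. The points $\log(n/[\sqrt n])$ satisfy (H2) along the even integers and along the odd integers. So, arguing as in (S1), for each $c\in\{\log2,\log3\}$ there are $x_c(t)=t+o(1)$ and $z_c(t)=t+c+o(1)$ with
\[
f(z_c(t))-f(x_c(t))\to\gamma c .
\]
Using this at $t-c/4$ shows that $f(t+c/2)-f(t)$ is eventually bounded. Helly's theorem therefore applies to the functions $f(t+\cdot)-f(t)$.

Any limit $g$ satisfies $g(0)=0$ and, outside a countable set, $g(u+c)-g(u)=\gamma c$. The right continuous function $g(u+)-\gamma u$ thus has the periods $\log2$ and $\log3$, and is constant. Hence $g(u)=\gamma u$, and $F\in D(G_\gamma)$ by Fact 1. \qed

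\subsection{Proof of Theorem \ref{lower}}

We shall distort a quantile function on infinitely many unit intervals, one at a time. The distortions all have the same size, so the result leaves $\Gamma$. However, at any $d$ points a distortion can be imitated within $D(G_\gamma)$ at an arbitrarily small cost in regularity (Lemma \ref{match}). This will make its effect on the whole sequence $S_n$ small.

\step{Cylinders.} For a continuous strictly increasing function $q$, put
\[
\omega_q(t)=\sup_{0\le u\le2}|q^{[t]}(u)-h(u)| .
\]
This depends only on the restriction of $q$ to $[t,t+2]$, and is unchanged by increasing affine maps of the values of $q$. Let $\mathcal D$ be the set of continuous strictly increasing $q:[0,\infty)\to[1,\infty)$ with $\omega_q(t)\to0$. For $q\in\mathcal D$ we have $F_q(1)=0$ and, by Fact 1, $F_q\in D(G_\gamma)$.

If $q_0\in\mathcal D$, $\theta>0$ and $\omega_{q_0}\le\theta$ on $[T,\infty)$, we call
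\[
V(q_0,T,\theta)=\{q\in\mathcal D:\ q=q_0\text{ on }[0,T+2],\ \ \omega_q\le\theta\text{ on }[T,\infty)\}
\]
a \emph{cylinder} of depth $T$ and tolerance $\theta$. Cylinders have two properties.
\begin{itemize}
\item[(C1)] If $q$ lies in a cylinder $V$ of tolerance $\theta$, and $0<\theta'\le\theta$, then $V(q,T',\theta')$ is a cylinder contained in $V$ for all large $T'$.
\item[(C2)] A decreasing sequence of cylinders $V(q_j,T_j,\theta_j)$ with $T_j\to\infty$ and $\theta_j\to0$ has a common element.
\end{itemize}
Property (C1) follows from the local nature of $\omega$. In (C2), the $q_j$ eventually coincide on each compact set, and their limit $q$ satisfies $\omega_q\le\theta_j$ on $[T_j,\infty)$ for every $j$.

\step{Distortions.} Let $\tau$ be the homeomorphism of $\R$ which is the identity outside $(0,1)$, satisfies $\tau(1/2)=1/4$, and is linear on $[0,1/2]$ and on $[1/2,1]$. For $s\ge0$ put $\tau_s(t)=s+\tau(t-s)$. If $q\in\mathcal D$, then $q\circ\tau_s\in\mathcal D$.

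\step{Distances.} We may assume that the metric $\rho$ of $M$ is bounded by $1$. Write
\[
S_n(q)=f_n\bigl(q(Z_{k_1(n),n}),\dots,q(Z_{k_d(n),n})\bigr),
\]
and let $c(q)$ be its limit when $q\in\mathcal D$. For sequences $Y,Y'$ of $M$-valued random variables, put
\[
\Delta_N(Y,Y')=\sup_{n\ge N}\EE\,\rho(Y_n,Y_n')\qquad\text{or}\qquad
\Delta_N(Y,Y')=\EE\sup_{n\ge N}\rho(Y_n,Y_n'),
\]
according as we deal with convergence in probability or almost sure convergence. In both cases $\Delta_N$ satisfies the triangle inequality, and $Y_n\to c$ in the chosen mode if and only if $\Delta_N(Y,c)\to0$ as $N\to\infty$.

Since $\PP(\max_{i\le N}E_i>T)\le Ne^{-T}$, we have
\begin{equation}\label{local}
q=q'\text{ on }[0,T]\ \Longrightarrow\ \PP\bigl(S_n(q)\ne S_n(q')\text{ for some }n\le N\bigr)\le Ne^{-T}.
\end{equation}

Our first statement is a version of the Baire category argument for pointwise limits.

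\step{(S5)} \emph{For every cylinder $V$ and $\eps>0$, there are a cylinder $V_1\subset V$, an integer $N$ and a point $c\in M$ such that $\Delta_N(S(q),c)\le\eps$ for all $q\in V_1$.}

\step{Proof of (S5).} Suppose not. List as $(N_j,c_j)$, $j\ge1$, all pairs formed by a positive integer and a point of a countable dense subset of $M$. Put $W_0=V$. Given a cylinder $W_{j-1}\subset V$, pick $q\in W_{j-1}$ with $\Delta_{N_j}(S(q),c_j)>\eps$. This strict inequality already holds with the supremum restricted to finitely many $n$. By \eqref{local} and (C1), it therefore holds throughout a cylinder $W_j\subset W_{j-1}$ of depth at least $j$ and tolerance at most $1/j$. By (C2), some $q\in\mathcal D$ lies in every $W_j$. Then $S_n(q)$ converges to no point of $M$, contrary to the hypothesis.

\step{(S6)} \emph{For every cylinder $V$ and $\eps>0$, there are arbitrarily large $s$ for which some cylinder $V'\subset V$ satisfies}
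\[
\Delta_1\bigl(S(q\circ\tau_s),S(q)\bigr)\le\eps\qquad\text{for all }q\in V'.
\]

It suffices to obtain the bound $9\eps$ for $\eps\le1/2$. The two modes of convergence need different arguments.

\step{Proof of (S6) for convergence in probability.} Take $V_1,N,c$ from (S5). Let $\theta$ be the tolerance of $V_1$ and fix $q_1\in V_1$. Take $L,O_1,\dots,O_K$ from Lemma \ref{match}, then $Q$ from Lemma \ref{conc}, and $C$ from Lemma \ref{contig}. Choose $N_1\ge N$ such that
\begin{equation}\label{tiny}
\PP\bigl(\rho(S_n(q_1),c(q_1))>\eps\bigr)\le\eps^2e^{-CQ},\qquad n\ge N_1 .
\end{equation}
Let $s$ be so large that $N_1e^{-s}\le\eps$ and Lemma \ref{match} applies to $V_1$ and $q_1$. Take $V'=V(q_1,T',\theta)\subset V_1$ with $T'\ge s+L$ and $Qe^{s-T'}\le\eps$. For $q\in V'$ we bound $\delta_n=\EE\rho(S_n(q\circ\tau_s),S_n(q))$ in three ranges.

If $n<N_1$, then $\delta_n\le\eps$ by \eqref{local}, because $q\circ\tau_s=q$ on $[0,s]$.

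Let $N_1\le n\le Qe^s$. The variable $S_n(q_1\circ\tau_s)$ is $S_n(q_1)$ computed from the sample $\tau_s(E_1),\dots,\tau_s(E_n)$. So Lemma \ref{contig} and \eqref{tiny} give
\[
\PP\bigl(\rho(S_n(q_1\circ\tau_s),c(q_1))>\eps\bigr)\le\eps .
\]
Hence $\EE\rho(S_n(q_1\circ\tau_s),S_n(q_1))\le4\eps$. By \eqref{local}, replacing $q_1$ with $q$ costs at most $2\eps$. Thus $\delta_n\le6\eps$.

Finally, let $n\ge\max(N_1,Qe^s)$. Lemmas \ref{match} and \ref{conc} give some $\hat q_i\in V_1$ such that $S_n(q\circ\tau_s)=S_n(\hat q_i)$ with probability at least $1-\eps$. Applying (S5) to $\hat q_i$ and to $q$, we get $\delta_n\le3\eps$.

\step{Proof of (S6) for almost sure convergence.} Take $V_1,N,c$ from (S5), applied with $\eps^2$. Let $\theta$ be the tolerance of $V_1$, and take $K$ and $L$ from Lemma \ref{match}. Put $\eta=\eps/K$ and
\[
B_n(q)=\Bigl\{\sup_{j\ge n}\rho(S_j(q),c)>\eps\Bigr\},\qquad \beta=\sup_{q\in V_1}\PP(B_N(q)).
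\]
By Markov's inequality, $\beta\le\eps\le1/2$. We shall need a union bound over $K$ such events. Since $K$ depends on $\theta$, we must first reduce their probabilities without reducing the tolerance.

Choose $q_1\in V_1$ and $N'\ge N$ such that the event
\[
A=\Bigl\{\max_{N\le j\le N'}\rho(S_j(q_1),c)>\eps\Bigr\}
\]
satisfies $\beta-\eta\le\PP(A)\le\beta$. Take $V_2=V(q_1,T_2,\theta)\subset V_1$ with $N'e^{-T_2}\le\eta$. For $q\in V_2$ and $n\ge N$, \eqref{local} gives
\[
\PP(A\cup B_n(q))\le\PP(B_N(q))+\eta\le\beta+\eta ,
\]
and therefore $\PP(A^c\cap B_n(q))\le2\eta$.

Let $\mathcal E_n$ be the $\sigma$-field of events of the sequence $(E_i)$ that are invariant under permutations of $E_1,\dots,E_n$. By reverse martingale convergence and the Hewitt--Savage zero--one law, there is $N_1\ge N$ with $\EE|\PP(A^c\mid\mathcal E_{N_1})-\PP(A^c)|\le\eta$. For every $q$ we have $B_{N_1}(q)\in\mathcal E_{N_1}$. So $\PP(A^c)\PP(B_{N_1}(q))\le3\eta$ for $q\in V_2$, whence
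\begin{equation}\label{boost}
\PP(B_{N_1}(q))\le6\eta\qquad\text{for all }q\in V_2 .
\end{equation}

Now let $s$ be so large that $N_1e^{-s}\le\eps$ and Lemma \ref{match} applies to $V_2$ and $q_1$. Take $V'=V(q_1,T',\theta)\subset V_2$ with $T'\ge s+L$. For $q\in V'$, the lemma provides $\hat q_1,\dots,\hat q_K\in V_2$. For every outcome and every $n$, the value $S_n(q\circ\tau_s)$ is one of $S_n(\hat q_1),\dots,S_n(\hat q_K)$. By \eqref{boost},
\[
\PP(B_{N_1}(q\circ\tau_s))\le\sum_{i=1}^K\PP(B_{N_1}(\hat q_i))\le6\eps ,
\]
so that $\Delta_{N_1}(S(q\circ\tau_s),c)\le7\eps$. Also $\Delta_{N_1}(S(q),c)\le\eps$, and by \eqref{local} the indices $n<N_1$ contribute at most $\eps$. The total is at most $9\eps$.

\step{(S7)} \emph{There is $s_0\ge0$ such that $c(q)=c(q')$ whenever $q,q'\in\mathcal D$ differ only on a bounded subset of $[s_0,\infty)$.}

\step{Proof of (S7).} Take a subsequence along which each $k_j(n)/n$ converges. By \eqref{l2}, each $Z_{k_j(n),n}$ then converges in probability to a constant in $[0,\infty]$. Let $s_0$ exceed those of the constants that are finite. Along the subsequence, $\PP(S_n(q)=S_n(q'))\to1$, so the two limits agree.

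\step{Construction of $F_*$ and $\widetilde F$.} Let $\sigma_0$ be the identity and $V_0=V(1+h,s_0+1,1)$. We construct numbers $s_j\ge s_{j-1}+2$, maps $\sigma_j=\sigma_{j-1}\circ\tau_{s_j}$, and cylinders $V_j\subset V_{j-1}$ of depth at least $s_j+1$ and tolerance at most $1/j$, such that
\begin{equation}\label{ind}
\Delta_1\bigl(S(q\circ\sigma_j),S(q\circ\sigma_{j-1})\bigr)\le2^{-j},\qquad q\in V_j .
\end{equation}
Suppose step $j-1$ is done. The homeomorphism $\sigma_{j-1}$ is the identity beyond $s_{j-1}+1$. Hence $\{q\circ\sigma_{j-1}:q\in V_{j-1}\}$ is a cylinder with the same depth and tolerance as $V_{j-1}$. Applying (S6) to it with $\eps=2^{-j}$ gives $s_j$ and a subcylinder $V'$. By (C1), we may assume that $V'$ has the required depth and tolerance. Then $V_j=\{q\circ\sigma_{j-1}^{-1}:q\in V'\}$ satisfies \eqref{ind}.

By (C2), there is $q_*\in\bigcap_jV_j$. The functions $q_*\circ\sigma_j$ eventually coincide on each compact set, and so define a continuous strictly increasing function $\tilde q$. For each $n$ and each outcome, $S_n(q_*\circ\sigma_j)=S_n(\tilde q)$ for all large $j$. So \eqref{ind} and Fatou's lemma give
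\[
\Delta_1\bigl(S(\tilde q),S(q_*\circ\sigma_j)\bigr)\le2^{-j}.
\]
Now $q_*\circ\sigma_j\in\mathcal D$, and $c(q_*\circ\sigma_j)=c(q_*)$ by (S7). Therefore
\[
\limsup_{N\to\infty}\Delta_N(S(\tilde q),c(q_*))\le2^{-j}
\]
for every $j$. That is, $S_n(\tilde q)\to c(q_*)$ in the chosen mode. On the other hand,
\[
\tilde q^{[s_j]}(1/2)=q_*^{[s_j]}(1/4)\to h(1/4),\qquad
\tilde q^{[s_j+1]}(1/2)=q_*^{[s_j+1]}(1/2)\to h(1/2).
\]
Thus $\tilde q^{[t]}(1/2)$ has no limit, and $F_{\tilde q}\notin\Gamma$ by Fact 1. We take $F_*=F_{q_*}$ and $\widetilde F=F_{\tilde q}$. \qed

\subsection{Proof of Theorem \ref{main}}

By Theorem \ref{ratio}, the statistic \eqref{ex} is an ECSFEXT for $\Gamma_I$ in both modes, with $\mathcal S=r(I)$. If $I\subset(0,\infty)$, so is $H_n$, with $\mathcal S=I$, by Theorem \ref{frechet}.

For the lower bound, choose $\gamma\in I$, with $\gamma\le0$ if possible, and let $d$ be as in Theorem \ref{lower}. An ECSFEXT for $\Gamma_I$ based on at most $d$ order statistics would converge to a point of $\mathcal S$ under every $F\in D(G_\gamma)$. By Theorem \ref{lower}, it would do so under some $\widetilde F\notin\Gamma$ as well. This contradicts Definition \ref{d1}. \qed

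\section{Concluding comments}\label{s5}

\subsection{Why the Fr\'echet case is cheaper}
The sign of $\gamma$ enters the lower bound only in Case 2 of Lemma \ref{match}, through the fact that $h_\gamma(-\infty)=-\infty$ exactly when $\gamma\le0$. A small relative change in the earlier increments of $q$ can then shift the tail by any fixed multiple of its local scale. Location and scale are both free, and they absorb two order statistics. When $\gamma>0$, only the scale is free.

\subsection{Estimating and characterizing}
The two tasks have different costs. On the Fr\'echet domains, $\log X_{n,n}/\log n$ estimates $\gamma$ consistently from one order statistic, whereas characterization needs two.

\subsection{Scope}
The lower bound concerns nonrandom ranks. The two particular pairs of statistics proposed in the concluding section of \cite{lo} use a growing number of order statistics, and are not studied here.

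\section{Technical lemmas}\label{s6}

We use the notation of Section \ref{s4}, and write $\overline\R=[-\infty,\infty]$.

\begin{lemma}\label{match}
Let $d=1$, or let $d=2$ and $\gamma\le0$. For each $\theta>0$ there are $L>1$ and open sets $O_1,\dots,O_K\subset\overline\R$ such that the products $O_i^d$ cover $\overline\R^d$ and the following holds.

Let $V$ be any cylinder of tolerance $\theta$, and let $q_1\in V$. Then, for all large $s$ and every $q\in V$ equal to $q_1$ on $[0,s+L+2]$, there are $\hat q_1,\dots,\hat q_K\in V$ with
\[
\hat q_i(t)=q(\tau_s(t))\qquad\text{whenever }t\ge0\text{ and }t-s\in O_i .
\]
\end{lemma}

\begin{proof}
Let $z\in\R$ and $B>0$. Let $\phi$ be continuous and strictly increasing on $(-\infty,z]$, and equal to the identity near $-\infty$. These data define an operation $\Phi$ on continuous strictly increasing functions:
\[
\Phi f(u)=\begin{cases}f(\phi(u)),&u\le z,\\ f(\phi(z))+B\,(f(u)-f(z)),&u>z.\end{cases}
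\]
Call $\Phi$ \emph{admissible} if $\sup_{t\in\R}\omega_{\Phi h}(t)<\theta$.

Let $x\le y$ in $\overline\R$, with $x=y$ if $d=1$. We claim that there are an admissible $\Phi$ and an open set $O\ni x,y$ such that $\Phi f=f\circ\tau$ on $O\cap\R$ for every $f$.

\emph{Case 1: the set $\{x,y\}$ has at most one finite element.} Call that element $x_0$, or put $x_0=0$ if there is none. For small $\delta>0$, let $\phi(u)-u$ equal $\tau(u)-u$ for $|u-x_0|\le\delta$, vanish for $|u-x_0|\ge1/\delta$, and be linear in between. Then $\phi$ is strictly increasing. Take $z=x_0+1/\delta$ and $B=1$, so that $\Phi f=f\circ\phi$ on $\R$.

The oscillation of $\phi(u)-u$ over intervals of length $2$ is $O(\delta)$, uniformly, and
\[
(h\circ\phi)^{[t]}(u)=\frac{h(\phi(t+u)-\phi(t))}{h(\phi(t+1)-\phi(t))}.
\]
So $\Phi$ is admissible for small $\delta$. Moreover, $\phi=\tau$ near $x_0$ and near $\pm\infty$.

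\emph{Case 2: $x<y$ are both finite.} Here $d=2$, so $\gamma\le0$ and $h(-\infty)=-\infty$. Put
\[
B=\frac{h(\tau(y))-h(\tau(x))}{h(y)-h(x)} .
\]
Given $0<\eps<1/2$, choose $x_1<x$ and a positive function $w_0$ such that $w_0=1$ on $(-\infty,x_1]$, $w_0=B$ on $[x,\infty)$, and $\log w_0$ is $\eps$-Lipschitz. Let
\[
A=h(\tau(x))-h(x)-\int_{x_1}^x(w_0-1)\,dh .
\]
Since $h(-\infty)=-\infty$, there is $x_2<x_1$ with $|A|\le\eps(h(x_1)-h(x_2))$. Define
\[
w=w_0+\frac{A}{h(x_1)-h(x_2)}\mathbf 1_{[x_2,x_1]},\qquad
\hat h(u)=h(u)+\int_{-\infty}^u(w-1)\,dh .
\]
Then $d\hat h=w\,dh$, and $\hat h=h$ near $-\infty$. By the choice of $A$ and $B$, the function $\hat h$ agrees with $h\circ\tau$ at $x$ and at $y$. Over intervals of length $2$ we have $\sup w/\inf w=1+O(\eps)$, uniformly. So we may fix $\eps$ such that $\sup\omega_{\hat h}<\theta/2$.

It remains to obtain agreement on neighbourhoods of $x$ and $y$. Let $0<\delta<\delta'<(y-x)/2$ and $z=y+\delta$. Define a continuous function $\check h$ by
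\[
\check h=\begin{cases}
\hat h&\text{on }(-\infty,x-\delta']\cup[x+\delta',y-\delta'],\\
h\circ\tau&\text{on }[x-\delta,x+\delta]\cup[y-\delta,z],\\
h(\tau(z))+B(h-h(z))&\text{on }[z,\infty),
\end{cases}
\]
and by linear interpolation on the three remaining intervals. Given $\delta'$, this function is strictly increasing when $\delta$ is small enough.

As $\delta'\to0$, we have $\check h\to\hat h$ uniformly, and $\omega_{\check h}=\omega_{\hat h}$ outside a fixed compact set. Thus we can arrange that $\sup\omega_{\check h}<\theta$. On $(-\infty,z]$, the values of $\check h$ lie in $(-\infty,h(\tau(z))]$, which is part of the range of $h$. Put $\phi=h^{-1}\circ\check h$ there. Then $\Phi h=\check h$, and $\phi=\tau$ on $O=(x-\delta,x+\delta)\cup(y-\delta,y+\delta)$. The claim is proved.

\emph{Conclusion.} By compactness, finitely many of the sets $O^d$ cover $\overline\R^d$. Let $\Phi_1,\dots,\Phi_K$ be the corresponding operations. Choose $L>1$ such that, for each of them, $|z|\le L$, $\phi(z)\le L$, and $\phi$ is the identity on $(-\infty,-L]$. None of these choices depends on $V$ or $q_1$. For $s>L+2$ define
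\[
\hat q_i(s+u)=\Phi_i[q(s+\cdot)](u),\qquad u\ge-s .
\]
This function is continuous and strictly increasing, and agrees with $q\circ\tau_s$ on $s+O_i$. It equals $q$ on $[0,s-L]$ and is an increasing affine image of $q$ on $[s+L,\infty)$. Hence $\omega_{\hat q_i}=\omega_q$ outside $[s-L-2,s+L]$.

On that interval, $\omega_{\hat q_i}$ depends only on the restriction of $q$ to $[0,s+L+2]$, that is, only on $q_1$. The operation $\Phi_i$ commutes with increasing affine maps of the values, and $q_1^{[s]}\to h$ locally uniformly. So, as $s\to\infty$,
\[
\omega_{\hat q_i}(s+u)\to\omega_{\Phi_ih}(u)\qquad\text{uniformly for }-L-2\le u\le L .
\]
By admissibility, these values are below $\theta$ for large $s$. If also $s-L\ge T+2$, where $T$ is the depth of $V$, then $\hat q_i\in V$.
\end{proof}

\begin{lemma}\label{conc}
Let $O_1,\dots,O_K$ be as in Lemma \ref{match}. For each $\eps>0$ there is $Q>0$ with the following property. Whenever $s\ge0$, $n\ge Qe^s$ and $1\le k_1,\dots,k_d\le n$, some $i$ satisfies
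\[
\PP\bigl(Z_{k_j,n}-s\in O_i\text{ for }j=1,\dots,d\bigr)\ge1-\eps .
\]
\end{lemma}

\begin{proof}
Otherwise there is a sequence of counterexamples with $\log n-s\to\infty$. Passing to a subsequence, we may assume that each $k_j$ is bounded or tends to infinity, and that $\log(n/k_j)-s\to x_j\in\overline\R$. If $k_j$ is bounded, then $x_j=+\infty$. So in every case \eqref{l2} gives $Z_{k_j,n}-s\to x_j$ in probability. The point $(x_1,\dots,x_d)$ lies in one of the open sets $O_i^d$, a contradiction.
\end{proof}

The next lemma is the usual second moment bound for contiguity.

\begin{lemma}\label{contig}
With $C=4e^2$, for all $s\ge0$, $n\ge1$ and Borel sets $A\subset\R^n$,
\[
\PP\bigl((\tau_s(E_1),\dots,\tau_s(E_n))\in A\bigr)^2\le\exp(Cne^{-s})\,\PP\bigl((E_1,\dots,E_n)\in A\bigr).
\]
\end{lemma}

\begin{proof}
The density of the law of $\tau_s(E_1)$ with respect to that of $E_1$ equals $1$ outside $[s,s+1]$ and is at most $2e$ on this interval. Its second moment is thus at most $1+Ce^{-s}$. Apply the Cauchy--Schwarz inequality to the product density.
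\end{proof}

We close the section with the known results that we have used.

\step{Fact 1} (\cite[Theorem 1.1.6 and Corollary 1.2.10]{dhf}). We have $F\in D(G_\gamma)$ if and only if $q^{[t]}$ is defined for large $t$ and $q^{[t]}(u)\to h_\gamma(u)$ for every $u\in\R$. For $\gamma>0$, this holds if and only if $q$ is eventually positive and $q(t+u)/q(t)\to e^{\gamma u}$ for every $u$.

By monotonicity, both convergences are locally uniform. It suffices to check the first for $0\le u\le2$. Indeed, the case $u=2$ shows that consecutive unit increments of $q$ have a ratio tending to $e^\gamma$, and the other values of $u$ follow by adding increments.

\step{Fact 2.} By R\'enyi's representation, $Z_{k,n}$ has mean $\sum_{j=k}^nj^{-1}$ and variance $\sum_{j=k}^nj^{-2}$. Consequently
\begin{equation}\label{l2}
\EE\bigl(Z_{k,n}-\log(n/k)\bigr)^2\le3/k,\qquad1\le k\le n .
\end{equation}
If $k_n/n\to0$ and $k_n/\log\log n\to\infty$, then $Z_{k_n,n}-\log(n/k_n)\to0$ almost surely (cf.\ Wellner \cite{well}).

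We recall the argument, to show that no monotonicity of $k_n$ is needed. Fix $0<\eps<1$. Let $\nu(n,t)=\#\{i\le n:E_i>t\}$, $n_j=[e^{j\eps}]$ and $\mu_{ij}=n_je^{-i\eps}$. Chernoff's inequality gives
\[
\PP\bigl(|\nu(n_j,i\eps)-\mu_{ij}|>\eps\mu_{ij}\bigr)\le2\exp(-\eps^2\mu_{ij}/3).
\]
These bounds are summable over the pairs $i\ge0$, $j\ge2$ with $\mu_{ij}\ge6\eps^{-2}\log j$. Apply the Borel--Cantelli lemma, use the monotonicity of $\nu$ in both arguments, and let $\eps\to0$. This gives $\nu(n,\log(n/k_n)+u)/k_n\to e^{-u}$ almost surely for each $u$, and the assertion follows.

\step{Fact 3} (Deny \cite{deny}). Let $a,b>0$ with $a/b$ irrational, and let $0<p<1$. Suppose that a nonnegative locally finite measure $\mu$ on $\R$ satisfies
\[
\mu(A)=p\,\mu(A+b)+(1-p)\,\mu(A-a)
\]
for all bounded Borel sets $A$. Then $\mu$ has a density $\sum_\lambda c_\lambda e^{\lambda u}$ with $c_\lambda\ge0$, where $\lambda$ runs over the real roots of $pe^{\lambda b}+(1-p)e^{-\lambda a}=1$.

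Theorems of this type are a standard tool for exact characterizations of distributions; see Lau and Rao \cite{lr} and Rao and Shanbhag \cite{rs}. Passing from an asymptotic relation to an exact equation by compactness, as in (S3), is familiar from Mercerian theory \cite[Chapter 5]{bgt}.

\section{Appendix: one statistic can encode any class}

We justify the remark made before Definition \ref{d2}, by a device in the spirit of Cover \cite{cover} and Dembo and Peres \cite{dp}. List the pairs of rational numbers as $(x_j,p_j)$, $j\ge1$, and let $F_n$ be the empirical $df$. Put
\[
\chi(F)=\sum_{j\ge1}3^{-j}\mathbf 1\{F(x_j)>p_j\},\qquad
\chi_n=\sum_{j\ge1}3^{-j}\mathbf 1\{F_n(x_j)>p_j+n^{-1/4}\}.
\]
For each $j$ we have $n^{1/4}(F_n(x_j)-F(x_j))\to0$ almost surely. So the $j$th indicators in the two sums eventually agree, and $\chi_n\to\chi(F)$ almost surely for every $F$.

The map $\chi$ is injective. Hence $\chi_n$ satisfies Definition \ref{d1} for an arbitrary class $\mathcal C$, with $\mathcal S=\chi(\mathcal C)$. A nontrivial lower bound must therefore restrict the statistics in some way other than by their number, as Definition \ref{d2} does.

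\begin{thebibliography}{99}

\bibitem{bgt} N. H. Bingham, C. M. Goldie and J. L. Teugels, \emph{Regular Variation}, Cambridge University Press, 1987.

\bibitem{cover} T. M. Cover, On determining the irrationality of the mean of a random variable, \emph{Ann. Statist.} 1 (1973), 862--871.

\bibitem{deh} A. L. M. Dekkers, J. H. J. Einmahl and L. de Haan, A moment estimator for the index of an extreme-value distribution, \emph{Ann. Statist.} 17 (1989), 1833--1855.

\bibitem{ddh} A. L. M. Dekkers and L. de Haan, On the estimation of the extreme-value index and large quantile estimation, \emph{Ann. Statist.} 17 (1989), 1795--1832.

\bibitem{dp} A. Dembo and Y. Peres, A topological criterion for hypothesis testing, \emph{Ann. Statist.} 22 (1994), 106--117.

\bibitem{deny} J. Deny, Sur l'\'equation de convolution $\mu=\mu*\sigma$, \emph{S\'eminaire Brelot--Choquet--Deny (Th\'eorie du potentiel)} 4 (1959--60), expos\'e 5.

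\bibitem{fa} M. I. Fraga Alves, Estimation of the tail parameter in the domain of attraction of an extremal distribution, \emph{J. Statist. Plann. Inference} 45 (1995), 143--173.

\bibitem{dh} L. de Haan, \emph{On Regular Variation and its Application to the Weak Convergence of Sample Extremes}, Mathematical Centre Tracts 32, Amsterdam, 1970.

\bibitem{dhf} L. de Haan and A. Ferreira, \emph{Extreme Value Theory: An Introduction}, Springer, 2006.

\bibitem{hill} B. M. Hill, A simple general approach to inference about the tail of a distribution, \emph{Ann. Statist.} 3 (1975), 1163--1174.

\bibitem{lr} K.-S. Lau and C. R. Rao, Integrated Cauchy functional equation and characterizations of the exponential law, \emph{Sankhy\=a Ser. A} 44 (1982), 72--90.

\bibitem{lo} G. S. Lo, How many statistics are needed to characterize the univariate extremes, arXiv:1201.5962 (2012).

\bibitem{lo2} G. S. Lo, Multivariate normality of a class of statistics based on extreme observations, arXiv:1202.2550 (2012).

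\bibitem{mason} D. M. Mason, Laws of large numbers for sums of extreme values, \emph{Ann. Probab.} 10 (1982), 754--764.

\bibitem{pick} J. Pickands III, Statistical inference using extreme order statistics, \emph{Ann. Statist.} 3 (1975), 119--131.

\bibitem{rs} C. R. Rao and D. N. Shanbhag, Recent results on characterization of probability distributions: a unified approach through extensions of Deny's theorem, \emph{Adv. Appl. Probab.} 18 (1986), 660--678.

\bibitem{well} J. A. Wellner, Limit theorems for the ratio of the empirical distribution function to the true distribution function, \emph{Z. Wahrsch. Verw. Gebiete} 45 (1978), 73--88.

\bibitem{yun} S. Yun, On a generalized Pickands estimator of the extreme value index, \emph{J. Statist. Plann. Inference} 102 (2002), 389--409.

\end{thebibliography}

\end{document}
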